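# A Counting Proof of Convergence for SecureAFL

Claude

*Autonomous unpublished manuscript*

## Abstract

SecureAFL defends asynchronous federated learning (FL) against poisoning by taking the coordinate-wise median of one received update and estimates of the other clients' updates. Gao et al. bound its average squared gradient norm using three lemmas and an additional hypothesis on the median. In this paper, we derive their theorem from a single counting inequality, applied once at the origin and once at the true gradient. The proof is self-contained, removes the additional hypothesis, and gives an explicit constant that is independent of the dimension. It also allows a stepsize four times as large, biased noise, and unbounded Byzantine inputs.

## 1 Introduction

In asynchronous FL, the global model moves each time one client reports. Slow clients therefore do not hold up training, but the server has no batch of updates against which to test a report. SecureAFL, introduced by Gao et al. [4], builds such a batch by estimating the missing updates and then steps along their coordinate-wise median.

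Theorem 1 of [4] states that the average squared gradient norm is $O(1/(\eta T))$ plus a tracking error, which accounts for heterogeneity, estimation error, noise, and delay. A proof must establish two facts about the median. Its norm must be bounded, so that the model moves little during a delay, and it must be close to the benign gradient. The argument in [4] reads the first fact off a bound on the inputs, and obtains the second from an inequality that it assumes.

In this paper, we treat both facts as one statement: *if the median is far from a point in some coordinate, then many benign inputs are at least as far from it in that coordinate.* Our contributions are as follows:

- We prove the full theorem, with better constants, from this observation and the standard descent inequality. Appendices A and B contain the entire proof.
- We bound the constant in terms of the Byzantine fraction alone, and show that the order of this dependence cannot be improved under the stated assumptions.
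- We show that, with $b$ Byzantine clients among $n\ge 2b+3$, the noise and delay terms can be deleted from both the proof and the bound.

## 2 Preliminaries and Related Work

**Notations:** We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$. A median of a list of reals is any number $g$ such that at least half of the entries are $\ge g$ and at least half are $\le g$. This covers the lower, upper, and midpoint conventions. For vectors, $\mathrm{Median}$ acts on each coordinate separately [10].

### 2.1 Robustness of the Coordinate-wise Median

The closest antecedent of our lemma is due to Xie, Koyejo, and Gupta [8]. In each coordinate, they bound the squared error of the median by the largest benign squared error, and hence by the sum of these errors. This is our Lemma 1 with $k=1$, and it gives a constant that grows with the number of clients. Farhadkhani et al. [3, Lemma 10] observe that at least $n/2-b$ benign values lie on each side of the median, and use this to place the median within the benign range. Our lemma inserts their count into the inequality of [8].

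Karimireddy, He, and Jaggi [5] and Allouah et al. [1] instead analyze the geometric median and specialize to dimension one. The latter obtain the dimension-free coefficient $4(1+b/(n-2b))^2$ for the squared distance to the mean of the benign inputs. Sharma, Parewa, and Kumar [7] prove a related bound for the trimmed mean around an arbitrary reference point.

### 2.2 Descent with Delayed and Inexact Gradients

Our descent step is standard; see Li et al. [6, Lemma 2]. For buffered asynchronous SGD, Yang and Li [9] also bound the second moment of the aggregate first and then its error under delay. Their general bound depends on the dimension. They also count heavily delayed workers together with Byzantine ones, an idea that we reuse in Corollary 1.

### 2.3 Limitations of the Existing Analysis

The only proof of the theorem known to us is that of [4]. It passes through a staleness lemma, a per-client error lemma, and a tracking lemma, and it needs two further arguments to be complete.

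First, the tracking lemma assumes that the mean squared distance from the median to the benign gradient is at most a constant times the corresponding average over benign inputs. This can be supplied from [1], at the cost of the geometric-median analysis and a change of center.

Second, the staleness lemma applies the norm bound on the inputs to their median. The median can be longer than every input: that of $(1,1,0)$, $(1,0,1)$, and $(0,1,1)$ is $(1,1,1)$.

Lemma 1 settles both points at once. Our proofs invoke none of the cited results.

## 3 Threat Model

**Attacker's goal and knowledge:** A fixed set of $b$ clients is Byzantine. Their vectors, whether uploaded or estimated, are arbitrary and may depend on the whole execution so far.

**Defender's goal and knowledge:** The other $m=n-b$ clients form the benign set $\mathcal H$, which the server does not know. Client $j\in\mathcal H$ has objective $f_j$. The server seeks an approximate stationary point of $F=\frac1m\sum_{j\in\mathcal H}f_j$, denoted $F_{\mathcal H}$ in [4].

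## 4 The SecureAFL Algorithm

The initial model $w^0$ is fixed. In round $t$, a client $i$ uploads a vector $u_i^t$ computed at an earlier model $w^{t-\tau_i}$. Both $i$ and $\tau_i$ depend on $t$ and may be random. For each $j\ne i$, the server forms an L-BFGS estimate $u_j^t$ of client $j$'s current update. A Lipschitz filter decides whether to keep the upload.

Let $\mathcal V_t$ be the list consisting of the $n-1$ estimates and, if it is kept, the upload. Let $\mathcal H_t\subseteq\mathcal H$ be the set of benign clients represented in $\mathcal V_t$. The server sets

$$
g^t=\mathrm{Median}(\mathcal V_t),\qquad w^{t+1}=w^t-\eta g^t. \tag{1}
$$

Eq. (1) is the recursion analyzed in [4]. As in that analysis, the estimator and the filter enter only through the assumptions below. The pseudocode of [4] also has a clipped initialization step, which we treat in Section 6.

## 5 Theoretical Performance Analysis

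We number the assumptions as in [4]. Assumptions 5–7 are weaker than the originals, from which they follow by taking total expectations.

**Assumption 1.** For $j\in\mathcal H$, the gradient $\nabla f_j$ is $L$-Lipschitz. Hence so is $\nabla F$.

**Assumption 2.** $F^\star=\inf F>-\infty$.

**Assumption 3.** $|\mathcal V_t|\ge 2b+1$ in every round.

**Assumption 4.** Every delay is at most the integer $\tau_{\max}$.

**Assumption 5.** A benign upload has the form $u_i^t=\nabla f_i(w^{t-\tau_i})+\xi^t$, with $\mathbb E\|\xi^t\|^2\le\sigma^2$. We set $\xi^t=0$ when the uploader is Byzantine.

**Assumption 6.** For $j\in\mathcal H$, $\ \mathbb E\big[\mathbf 1_{j\ne i}\|u_j^t-\nabla f_j(w^t)\|^2\big]\le\varepsilon_{\rm est}^2$.

**Assumption 7.** For $j\in\mathcal H$, $\ \mathbb E\big[\mathbf 1_{j\in\mathcal H_t}\|u_j^t\|^2\big]\le G^2$.

**Assumption 8.** For all $w$, $\ \sum_{j\in\mathcal H}\|\nabla f_j(w)-\nabla F(w)\|^2\le m\zeta^2$.

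Define

$$
k=\max\{1,\lfloor n/2\rfloor-b\},\qquad C_{\rm med}=\frac mk,
$$

$$
B=\zeta^2+\varepsilon_{\rm est}^2+\sigma^2+L^2\eta^2\tau_{\max}^2G^2,\qquad E_{\rm track}^2=C_{\rm med}B.
$$

Since $k\ge(n-2b)/3$, any bound $b/n\le\beta<1/2$ gives $C_{\rm med}\le 3(1-\beta)/(1-2\beta)$.

**Theorem 1 (Convergence of SecureAFL).** *Under Assumptions 1–8, for every $0<\eta\le 1/L$ and every $T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^t)\|^2\le\frac{2\,(F(w^0)-F^\star)}{\eta T}+3E_{\rm track}^2. \tag{2}
$$

*Proof.* See Appendix B. ∎

Theorem 1 of [4] is the weaker statement with $\eta\le1/(4L)$ and with both coefficients, 2 and 3, replaced by 4.

**Corollary 1 (No noise or delay term).** *If $n\ge2b+3$, then Eq. (2) holds with $3E_{\rm track}^2$ replaced by $4C_{\rm med}(\zeta^2+\varepsilon_{\rm est}^2)$, and Assumptions 4, 5, and 7 are not needed.*

*Proof.* See Appendix C. ∎

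**Remark.** In [4], $C_{\rm med}$ is inherited from the assumed median inequality, whose constant depends on the Byzantine fraction. Lemma 1 proves that inequality with constant $m/k$. If it is granted with some other constant, Eq. (5) below gives Theorem 1 with that constant as well.

**Remark.** The dependence on the Byzantine fraction is necessary under Assumptions 1–8. We use the two-cluster configuration that Bareilles et al. [2] apply to Krum. Let $d=1$ and let $n\ge3$ be odd. Give $r=(n+1)/2-b$ benign clients the objective $(w-1)^2/2$, and give the other benign clients $w^2/2$. The Byzantine clients imitate the first group, and all inputs are exact, undelayed, and kept.

Starting from $w^0=1$, the median is zero and the model never moves. With $p=r/m$, we have $\zeta^2=p(1-p)$ and

$$
|\nabla F(w^t)|^2=(1-p)^2=\frac{n-1}{n+1-2b}\,\zeta^2\qquad\text{for all }t.
$$

The coefficient tends to $1/(1-2\beta)$ as $n\to\infty$ and $b/n\to\beta$. This matches our bound on $C_{\rm med}$ up to an absolute factor.

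## 6 Limitations

**Accuracy of the estimator:** Assumption 6 is a hypothesis here, as it is in [4], and we do not prove that L-BFGS satisfies it. In particular, delays can still affect Corollary 1 through $\varepsilon_{\rm est}$.

**The initialization step:** The pseudocode of [4] takes $g^0$ to be a single upload clipped to norm at most $G$, and their analysis sets this step aside as initialization. Our proof applies unchanged to the iterates from $w^1$ on. If the clipped step is counted too, Appendix D shows that their inequality still holds from $w^0$, with constant $\frac32C_{\rm med}$, whenever $\tau_{\max}\ge1$. When $\tau_{\max}=0$, counting this step makes an additional term unavoidable, and we supply one.

## 7 Conclusion

We proved the convergence theorem for SecureAFL by counting the benign inputs that lie beyond the median. The count is valid around every reference point, so it controls both the length and the accuracy of the server's step. No separate robustness hypothesis is required.

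## A Important Lemma

**Lemma 1 (Counting inequality).** *Under Assumption 3, in every execution, for every round $t$ and every $c\in\mathbb R^d$,*

$$
k\,\|g^t-c\|^2\le\sum_{j\in\mathcal H_t}\|u_j^t-c\|^2. \tag{3}
$$

*Proof.* Both sides are sums over coordinates, so we may take $d=1$ and, by symmetry, $g^t\ge c$. At least $\lceil|\mathcal V_t|/2\rceil$ inputs are $\ge g^t$, and at most $b$ of them are Byzantine. Since $|\mathcal V_t|\ge\max\{2b+1,n-1\}$, at least $k$ of them are benign. Each of these contributes at least $(g^t-c)^2$ to the right-hand side. ∎

## B Proof of Theorem 1

**Step 1: Take $c=0$.** Lemma 1, Assumption 7, and $k\ge1$ give $\mathbb E\|g^s\|^2\le mG^2$ for every $s$. By Assumption 4 and Cauchy–Schwarz,

$$
\mathbb E\|w^t-w^{t-\tau_i}\|^2\le\eta^2\tau_{\max}\sum_{s=\max\{0,\,t-\tau_{\max}\}}^{t-1}\mathbb E\|g^s\|^2\le m\eta^2\tau_{\max}^2G^2. \tag{4}
$$

**Step 2: Take $c=\nabla F(w^t)$.** For $j\in\mathcal H$, the vector $u_j^t-c$ is a sum of at most three terms:

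- the heterogeneity $\nabla f_j(w^t)-\nabla F(w^t)$;
- the estimation error $u_j^t-\nabla f_j(w^t)$ if $j\ne i$, or the noise $\xi^t$ if $j=i$;
- for $j=i$ only, the staleness $\nabla f_i(w^{t-\tau_i})-\nabla f_i(w^t)$.

Apply $\|x+y+z\|^2\le3(\|x\|^2+\|y\|^2+\|z\|^2)$ and sum over $j$. Assumptions 8, 6, 5, and 1, followed by Eq. (4), give

$$
\mathbb E\sum_{j\in\mathcal H}\|u_j^t-c\|^2\le3\Big(m\zeta^2+m\varepsilon_{\rm est}^2+\sigma^2+L^2\,\mathbb E\|w^t-w^{t-\tau_i}\|^2\Big)\le3mB. \tag{5}
$$

The factor $m$ in Eq. (4) is harmless because only one input has a staleness term. Since $\mathcal H_t\subseteq\mathcal H$, Lemma 1 yields

$$
\mathbb E\|g^t-\nabla F(w^t)\|^2\le 3mB/k=3E_{\rm track}^2. \tag{6}
$$

**Step 3: Descend.** By $L$-smoothness and $L\eta\le1$,

$$
\begin{aligned}
F(w^{t+1})-F(w^t)&\le-\eta\langle\nabla F(w^t),g^t\rangle+\frac\eta2\|g^t\|^2\\
&=-\frac\eta2\|\nabla F(w^t)\|^2+\frac\eta2\|g^t-\nabla F(w^t)\|^2.
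\end{aligned} \tag{7}
$$

Sum over $0\le t<T$ and use $F(w^T)\ge F^\star$. Taking expectations, inserting Eq. (6), and dividing by $\eta T/2$ gives Eq. (2). ∎

## C Proof of Corollary 1

Repeat the count in Lemma 1, discarding the uploader along with the Byzantine clients. Whether or not the upload is kept, at least $k'=\lceil n/2\rceil-b-1$ benign estimates remain on each side of the median, ties included. For $n\ge2b+3$ we have $k'\ge\max\{1,k-1\}\ge k/2$. By Assumptions 6 and 8,

$$
\frac k2\,\mathbb E\|g^t-\nabla F(w^t)\|^2\le\mathbb E\sum_{j\in\mathcal H\setminus\{i\}}\|u_j^t-\nabla F(w^t)\|^2\le2m(\zeta^2+\varepsilon_{\rm est}^2).
$$

Use this in place of Eq. (6) in Step 3. ∎

## D Details of the Initialization Step

This appendix is not needed for Theorem 1. Write $\Delta_t=\mathbb EF(w^t)-F^\star$ and $a_t=\mathbb E\|\nabla F(w^t)\|^2$.

**Proposition 1.** *Let $g^0$ be any vector with $\|g^0\|\le G$, and let $w^1=w^0-\eta g^0$. Suppose Eq. (1) and Assumptions 1–8 hold for $t\ge1$. For $0<\eta\le1/(4L)$ and $T\ge1$,*

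$$
\frac1T\sum_{t=0}^{T-1}a_t\le\frac{4\Delta_0}{\eta T}+3E_{\rm track}^2+3L^2\eta^2G^2.
$$

*Proof.* Since $\|g^0\|^2\le mG^2$, Eqs. (4)–(7) remain valid for $t\ge1$. Thus

$$
\Delta_{t+1}\le\Delta_t-\tfrac\eta2a_t+\tfrac{3\eta}2E_{\rm track}^2\qquad(t\ge1). \tag{8}
$$

Smoothness gives $F^\star\le F(w-\nabla F(w)/L)\le F(w)-\|\nabla F(w)\|^2/(2L)$, so $a_t\le2L\Delta_t$. Using $\eta G\sqrt{a_0}\le a_0/(4L)+L\eta^2G^2$, we obtain

$$
\Delta_1\le\Delta_0+\eta G\sqrt{a_0}+\tfrac12L\eta^2G^2\le\tfrac32(\Delta_0+L\eta^2G^2).
$$

If $L\eta T\ge1$, summing Eq. (8) gives

$$
\sum_{t<T}a_t\le2L\Delta_0+\frac{2\Delta_1}\eta+3TE_{\rm track}^2\le\frac{7\Delta_0}{2\eta}+3L\eta G^2+3TE_{\rm track}^2.
$$

Divide by $T$ and use $1/T\le L\eta$ in the middle term.

If $L\eta T<1$, Eq. (8) gives $\Delta_t\le\frac32(\Delta_0+L\eta^2G^2+\eta TE_{\rm track}^2)$ for every $t<T$. Therefore

$$
a_t\le2L\Delta_t\le\frac{3\Delta_0}{\eta T}+3L^2\eta^2G^2+3E_{\rm track}^2,
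$$

and averaging over $t$ finishes the proof. ∎

If $\tau_{\max}\ge1$, then $L^2\eta^2G^2\le E_{\rm track}^2$. The bound is then at most $4\Delta_0/(\eta T)+4\cdot\frac32C_{\rm med}B$, as stated in Section 6.

If $\tau_{\max}=0$, some additional term is necessary. Take $f_j(w)=w^2/2$ for all benign $j$ and $w^0=0$. Let a Byzantine client upload $g^0=G>0$, and let every later input be the exact gradient. Then $\Delta_0=B=0$, whereas $a_1=\eta^2G^2>0$.
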